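# Sending One Component of a Bivariate Gaussian Source Over a Gaussian MAC with a Finite Conference Link: The Exact Distortion in Three Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders observe the components of a memoryless bivariate Gaussian source of correlation $0<\rho<1$ and share a Gaussian multiple-access channel, used once per source sample. Encoder 1 may first send Encoder 2 a message over a link of capacity $C_{12}$. Bross and Laufer identified the link capacity at which the first component can be delivered as well as under full cooperation. We ask what distortion a narrower link permits, and determine it exactly in three explicit parameter regimes. One regime covers every SNR and every such $\rho$, provided that Encoder 1 has at least as much power as Encoder 2 and the link carries at least half a bit per sample. Another covers every $C_{12}$ when the SNR is below a threshold. In all three it is optimal to share a quantized description, beamform it, and send both residuals uncoded. In these regimes, for a positive link capacity below the full-cooperation value, the same scheme also attains an arc of the boundary of the two-distortion region. Outside the three regimes the problem remains open.

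## I. Introduction and Problem Statement

Two encoders, each observing one component of a bivariate Gaussian source, transmit to a common receiver over a Gaussian multiple-access channel (MAC). Before transmission, Encoder 1 can send Encoder 2 a message over a noiseless link of finite capacity. This is the model of Bross and Laufer [1]. Our main interest is the least distortion attainable on the first component, as a function of the link capacity.

We use natural logarithms and write $x^+=\max\{x,0\}$. The source and noise variances are normalized to one, so powers are signal-to-noise ratios (SNRs).

The source $(S_1,S_2)\in\mathbb R^n\times\mathbb R^n$ consists of $n$ IID pairs of standard Gaussians of correlation $\rho\in(0,1)$. The conference message is $W=f(S_1)\in\mathcal W$, with $\log|\mathcal W|\le nC_{12}$ and $0\le C_{12}<\infty$. The channel is
$$
Y=X_1+X_2+Z,\qquad X_1=\varphi_1(S_1),\qquad X_2=\varphi_2(S_2,W),
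$$
where $Z$ is a standard Gaussian vector independent of the source. The inputs satisfy $\frac1n\mathsf E|X_\nu|^2\le P_\nu$, with $P_1,P_2>0$. The receiver forms estimates $\hat S_1(Y)$ and $\hat S_2(Y)$.

*Definition 1:* A pair $(d_1,d_2)$ is *achievable* if some sequence of such codes has $\limsup_n\frac1n\mathsf E|S_\nu-\hat S_\nu|^2\le d_\nu$ for $\nu=1,2$. We write $d_1^*$ for the least $d_1$ such that $(d_1,1)$ is achievable.

Put
$$
\Gamma=1+\big(\sqrt{P_1}+\sqrt{P_2}\big)^2 .
$$
Full cooperation gives $d_1=1/\Gamma$. For equal powers, it is shown in [1, Sec. II.C] that a vector quantizer reaches this distortion when $C_{12}$ equals
$$
C^*=\tfrac12\log\big(\rho^2+(1-\rho^2)\Gamma\big),
$$
and it is argued there that no smaller capacity suffices. The distortion for $C_{12}<C^*$ is not determined. The necessary condition of [1] does not involve $C_{12}$ and gives only $d_1^*\ge1/\Gamma$. The high-SNR results of [1] assume $d_1P_1\to\infty$, which excludes $d_1=d_1^*$.

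For independent sources the question reduces to the capacity region of the conferencing MAC [2], [3]. Without a link, Lapidoth and Tinguely [4] proved that uncoded transmission attains a boundary point below an SNR threshold. Further converses for non-conferencing encoders appear in [5]–[7]. Related problems, in which a relay holds side information, are treated by inner and outer bounds in [8], [9]. The difficulty here is that Encoder 2 can use its observation both to decode the conference message and to transmit coherently with Encoder 1. Doing the latter also injects its observation noise into the channel.

Our results are the following.

- We prove a necessary condition that depends on $C_{12}$ and can be tight at finite SNR.
- We determine $d_1^*$ in three regimes. They include all SNRs when $P_1\ge P_2$ and $C_{12}$ is at least half a bit, and all $C_{12}$ when $P_2+\sqrt{P_1P_2}/\rho\le1$.
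- In those regimes, for $0<C_{12}<C^*$, we determine an arc of the boundary of the achievable region.
- For equal powers and a link of at least half a bit, we find the exact factor by which the finite link raises $d_1^*$ at high SNR.

Section II states the results, and Sections III–VII prove them.

## II. Main Results

Define
$$
t=\frac{\rho^2}{1-\rho^2},\qquad p=\frac{e^{2C_{12}}-\rho^2}{1-\rho^2}\ \ge1 .
$$
The link lets the encoders share a description of $S_1$ with distortion $1/p$. Note that $C_{12}<C^*$ is equivalent to $p<\Gamma$. For gains $a,b\ge0$ let
$$
\begin{gathered}
s=\frac{b^2}{t},\qquad Q_1=\frac{a^2}{p},\qquad Q_2=\frac{b^2}{p}+s,\qquad V=1+s+\frac{(a+b)^2}{p},\\
\Lambda_0=p+t,\qquad \Lambda_1=\Lambda_0+a^2,\qquad \Lambda_2=t+b^2,\qquad \gamma=t-ab,\\
F=p+\frac{(a+b)^2}{1+s}=\frac{pV}{1+s}=\Lambda_1-\frac{\gamma^2}{\Lambda_2},\qquad
\bar d_1=\frac1F,\qquad \bar d_2=\frac{\rho^2\Lambda_1}{F\Lambda_2}.
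\end{gathered}
$$

### A. A necessary condition

For $a,b>0$ and a weight $k\ge0$ define
$$
\begin{gathered}
\kappa=\frac{at}{b\Lambda_0},\qquad K=1+k,\qquad L=1+\kappa,\qquad \delta=\kappa-k,\qquad x_1=\frac{\gamma}{\Lambda_2},\\
\Xi=pk(k+F)-(\delta\Lambda_0+pk)(k+x_1),\qquad x^*=x_1+\frac{L\,\Xi}{pK\kappa}.
\end{gathered}
$$
When $\gamma>0$, also let $x_2=\Lambda_1/\gamma$.

**Theorem 1.** *Let $a,b,k>0$ satisfy*
$$
ab<t,\qquad k\le\kappa,\qquad x_1\le x^*\le x_2, \tag{1}
$$
$$
V\le KL(1+Q_2). \tag{2}
$$
*If an achievable pair has $d_1<\bar d_1$ and $d_2\le\bar d_2$, then*
$$
P_1+kP_2>Q_1+kQ_2+\frac kK(p-1)V. \tag{3}
$$
*When $\Xi=0$, the assumption on $d_2$ can be dropped.*

*Proof:* See Section III.

### B. A hybrid scheme

Call a tuple $(a,b,c_1,c_2)$ of nonnegative numbers *admissible* if
$$
Q_1+c_1^2\le P_1,\qquad Q_2+c_2^2\le P_2,\qquad (c_1+c_2)^2\ge(p-1)V. \tag{4}
$$

**Theorem 2.** *For every admissible tuple, the pair $(\bar d_1,\bar d_2)$ is achievable.*

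*Proof:* See Section IV.

*Remark 1:* The encoders beamform the shared description with amplitudes $c_1,c_2$ and send their residuals uncoded with gains $a,b$. These ingredients are known. The binned conference is that of [1], and superimposing a quantization error on a digital layer is the hybrid technique of [10]; see also [4]. Our contribution is the proof of optimality.

### C. The least distortion on the first component

**Theorem 3.** *If $p\ge\Gamma$, then $d_1^*=1/\Gamma$. Suppose that $p<\Gamma$ and that at least one of the following holds:*

- *(a) $p>1$ and $\dfrac{P_1}{P_2}\ge k_0^2+\dfrac{(1+k_0)^2}{p-1}$, where $k_0=t/p^2$;*
- *(b) $P_2+\sqrt{P_1P_2}/\rho\le1$;*
- *(c) $(\Gamma+1)(\Gamma-p)\le t$.*

*Then*
$$
\frac1{d_1^*}=\max\left\{p+\frac{(a+b)^2}{1+b^2/t}\ :\ (a,b,c_1,c_2)\text{ admissible}\right\}. \tag{5}
$$
*The maximizer is unique, has $a,b>0$, and meets all of (4) with equality.*

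*Proof:* See Section V.

**Corollary 1.** *If $P_1\ge P_2$ and $C_{12}\ge\frac12\log\big(1+\sqrt{1-\rho^2}\big)$, then (a) holds, so Theorem 3 determines $d_1^*$ at every SNR. Half a bit per sample meets this requirement on $C_{12}$ for every $\rho$.*

**Corollary 2.** *For all $P_1,P_2>0$, we have $d_1^*=1/\Gamma$ if and only if $C_{12}\ge C^*$.*

*Proofs:* See Section VII.

For example, take $\rho=0.5$, $P_1=P_2=1$ and a link of half a bit. The maximizer is $(a,b)\approx(1.27,\,0.08)$ and $d_1^*\approx0.243$. The necessary condition of [1] gives $d_1^*\ge0.2$.

*Remark 2:* Corollary 2 confirms the endpoint stated in [1]. There $C^*$ is described as a Wyner–Ziv rate. It is in fact the larger common-reconstruction rate of Steinberg [11].

*Remark 3:* Formula (5) does need some hypothesis. Let $C_{12}=0$ and $P_1=P_2=P\to\infty$. The right side of (5) is at most $1+t+P$. Separate source and channel coding, with rates $\frac12\log(1+P)$ and $\frac12\log\frac{1+2P}{1+P}$ in [1, Prop. 1], gives the larger value $1/d_1\sim P/(1-\rho^2/2)$. We do not determine $d_1^*$ when $p<\Gamma$ and (a)–(c) all fail.

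### D. An arc of the boundary

**Theorem 4.** *Let $0<C_{12}<C^*$, assume one of (a)–(c), and let $b^\circ$ be the optimal $b$ in (5). For $b$ near $b^\circ$, choose $a,c_1,c_2$ so that all of (4) holds with equality. There is an $\epsilon>0$ such that, for each $b\in[b^\circ,b^\circ+\epsilon]$, the least $d_1$ achievable with $d_2\le\bar d_2$ is $\bar d_1$. Moreover, $\bar d_1>d_1^*$ when $b>b^\circ$.*

*Proof:* See Section VI.

### E. High-SNR asymptotics with a fixed link

**Corollary 3.** *Let $P_1=P_2=P$ and fix $C_{12}\ge\frac12\log\big(1+\sqrt{1-\rho^2}\big)$. Then*
$$
\lim_{P\to\infty}4P\,d_1^*=\frac{e^{2C_{12}}-\rho^2}{e^{2C_{12}}-1}.
$$

*Proof:* See Section VII.

Under full cooperation this limit is $1$. The penalty of a finite link therefore persists at high SNR.

## III. Proof of Theorem 1

In this section all entropies and mutual informations are divided by $n$. We write $\langle A,A'\rangle=\frac1n\mathsf E[A^{\mathsf T}A']$, with norm $\|\cdot\|$, and $\operatorname{mmse}(A|\mathcal C)=\|A-\mathsf E[A|\mathcal C]\|^2$.

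We use three known results.

- **I-MMSE** [12]. If $A$ has finite variance and $Z'$ is standard Gaussian and independent of $(A,\mathcal C)$, then
$$
\tfrac{d}{d\xi}I(A;\sqrt\xi A+Z'|\mathcal C)=\tfrac12\operatorname{mmse}(A|\mathcal C,\sqrt\xi A+Z').
$$
- **Conditional entropy power inequality (EPI).** If $B$ is Gaussian and independent of $(A,\mathcal C)$, then $e^{2h(A+B|\mathcal C)}\ge e^{2h(A|\mathcal C)}+e^{2h(B)}$.
- **Courtade's strong EPI** [13, Thm. 2]. If, in addition, $A\to A+B\to G$ is a Markov chain given $\mathcal C$, then
$$
e^{2h(A+B|\mathcal C)-2I(A;G|\mathcal C)}\ge e^{2h(A|\mathcal C)-2I(A+B;G|\mathcal C)}+e^{2h(B)}.
$$

Lemmas 1 and 2 below are the new inequalities. Their method, integrating an estimation inequality along a path of Gaussian observations, follows [14], [15]. Related estimation arguments for Gaussian source coding appear in [16].

Put $u=a^2/\Lambda_0$. Direct substitution gives
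$$
\begin{gathered}
pQ_2=s\Lambda_0,\qquad \kappa Q_2=\frac{ab}{p},\qquad Q_1=u+\kappa^2Q_2,\\
V=1+u+L^2Q_2,\qquad F=L\Lambda_0-x_1(L\Lambda_0-p).
\end{gathered} \tag{6}
$$
Let
$$
M=V-KLQ_2=1+u+L\delta Q_2,\qquad \tau=\frac{KL}{M}.
$$
Then $1+\tau Q_2=V/M$, and (2) says that $\tau\ge1$.

Fix a code, and let $D_1=\|S_1-\hat S_1\|^2$. Write $T=S_2/\rho=S_1+B$, where $B$ is Gaussian with variance $1/t$ per coordinate and is independent of $S_1$. Let $X=X_1+X_2$ and $G=X_2+Z'/\sqrt\tau$, where $Z'$ is fresh standard Gaussian noise. Define
$$
r_1=I(S_1;Y|T,W),\qquad r_2=I(T;Y|S_1),
$$
and the four deviations
$$
\begin{aligned}
y_0&=\tfrac12\log(\bar d_1/D_1), & y_1&=r_1-\tfrac12\log(1+u),\\
y_2&=r_2-\tfrac12\log(1+s), & y_3&=I(X;Y|W)-I(X_2;G|W)-\tfrac12\log M .
\end{aligned}
$$

We will bound the two terms on the right of the identity
$$
K\big(\|X_1\|^2+k\|X_2\|^2\big)=\|X_1-kX_2\|^2+k\|X\|^2. \tag{7}
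$$
The first lemma shows that accurate estimation prevents $r_1$ and $r_2$ from both being small.

**Lemma 1.** *For $x\ge0$ put*
$$
\ell_1=\Lambda_1-\gamma x,\qquad \ell_2=\Lambda_2x-\gamma,\qquad q=\ell_1+x\ell_2,\qquad \lambda(x)=\frac{xa\Lambda_2}{b\Lambda_1}.
$$
*If $E=\ell_1S_1+\ell_2T-\phi(Y)$ for some square-integrable $\phi(Y)$, then*
$$
y_1+\lambda(x)y_2\ge-\frac{(\|E\|^2-q)^+}{2\Lambda_1}.
$$

*Proof:* **Step 1: auxiliary observations.** For $\xi>0$ let $\zeta=\Lambda_1\Lambda_2/\xi$, so that $\xi\zeta\ge t^2$. Take fresh independent standard Gaussian vectors $Z_2,Z_3$, and set
$$
Z_0=Z_1=\frac{t}{\sqrt{\xi\zeta}}Z_2+\sqrt{1-\frac{t^2}{\xi\zeta}}\,Z_3,\qquad
A_1=\sqrt\xi S_1+Z_1,\qquad A_2=\sqrt\zeta\,T+Z_2 .
$$
Define the errors
$$
e_0=S_1-\mathsf E[S_1|W,T,A_1],\quad e_1=S_1-\mathsf E[S_1|W,T,A_1,Y],\quad e_2=T-\mathsf E[T|S_1,A_2,Y].
$$
With $(\xi_0,\xi_1,\xi_2)=(\xi,\xi,\zeta)$, put
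$$
\mu_j=(\Lambda_j+\xi_j)\|e_j\|^2-1,\qquad g_j=(\Lambda_j+\xi_j)e_j+\sqrt{\xi_j}Z_j .
$$
The orthogonality principle gives
$$
\langle e_j,Z_j\rangle=-\sqrt{\xi_j}\|e_j\|^2,\qquad \langle e_0,e_1\rangle=\|e_1\|^2=-\langle e_1,B\rangle,\qquad \langle e_2,B\rangle=\|e_2\|^2.
$$
Hence
$$
\begin{gathered}
\|g_j\|^2=\Lambda_j+(\Lambda_j-\xi_j)\mu_j,\qquad \langle g_0,g_1\rangle=\Lambda_0(1+\mu_1)-\xi\mu_0,\\
\langle g_1,tB\rangle=-t(1+\mu_1),\qquad \langle g_2,tB\rangle=t(1+\mu_2).
\end{gathered}
$$
For $v_1=g_1-g_0$ and $v_2=g_2-tB$ it follows that
$$
\|v_1\|^2=a^2+(a^2-\Lambda_0-\xi)\mu_1+(\Lambda_0+\xi)\mu_0,\qquad
\|v_2\|^2=b^2+(b^2-t-\zeta)\mu_2 .
$$

**Step 2: an orthogonality relation.** We claim that $\langle g_0+tB,v_2\rangle=0$.

Given $W$, the statistic $tT+\sqrt\xi A_1$ is sufficient for $S_1$ in $(T,A_1)$. So $g_0+tB$ is a function of $S_1$ and $tB+\sqrt\xi Z_1$. By the choice of $Z_1$, it is a function of $(S_1,\sqrt\zeta B+Z_2,Z_3)$.

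On the other hand, $v_2=(\Lambda_2+\zeta)e_2+(\sqrt\zeta Z_2-tB)$. The first summand has zero conditional mean given that triple, and the second is centered and independent of it. This proves the claim.

Since $\langle tB,v_2\rangle=t\mu_2$, we obtain
$$
\langle g_1,g_2\rangle=\langle g_1,tB\rangle+\langle g_0,v_2\rangle+\langle v_1,v_2\rangle=-t(1+\mu_1+\mu_2)+\langle v_1,v_2\rangle .
$$

**Step 3: an inequality at each $\xi$.** Let $g=g_1+xg_2$. By orthogonality, $\langle E,g_j\rangle=\ell_j(1+\mu_j)$ for $j=1,2$. Use
$$
\|E\|^2\ge2\langle E,g\rangle-\|g\|^2,\qquad 2\langle v_1,v_2\rangle\le\frac ba\|v_1\|^2+\frac ab\|v_2\|^2 .
$$
Collecting the coefficients of $\mu_0,\mu_1,\mu_2$ gives
$$
\|E\|^2-q\ge\Big(1+\frac{xb}a\Big)\Big[(\Lambda_1+\xi)\mu_1+\frac{xa}b(\Lambda_2+\zeta)\mu_2\Big]-\frac{xb}a(\Lambda_0+\xi)\mu_0. \tag{8}
$$

**Step 4: integration.** By I-MMSE and data processing, the nonnegative functions
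$$
\|e_0\|^2-\|e_1\|^2,\qquad \frac1{t+\zeta}-\|e_2\|^2,\qquad \frac1{1+t+\xi}-\|e_0\|^2
$$
have integrals over $(0,\infty)$, in $\xi$, $\zeta$ and $\xi$ respectively, at most $2r_1$, $2r_2$ and $2C_{12}$. In particular, the integrals below converge absolutely, and
$$
2y_1\ge\int_0^\infty\Big(\frac{\mu_0}{\Lambda_0+\xi}-\frac{\mu_1}{\Lambda_1+\xi}\Big)d\xi,\qquad
2y_2\ge-\int_0^\infty\frac{\mu_2}{\Lambda_2+\zeta}\,d\zeta .
$$
Divide (8) by $(1+xb/a)(\Lambda_1+\xi)^2$ and integrate over $\xi$. Our choice of $\zeta$ gives
$$
\Big(\frac{\Lambda_2+\zeta}{\Lambda_1+\xi}\Big)^2=\frac{\Lambda_2}{\Lambda_1}\Big|\frac{d\zeta}{d\xi}\Big|,
$$
and therefore
$$
2y_1+2\lambda(x)y_2+\frac{(\|E\|^2-q)^+}{\Lambda_1}\ge
\int_0^\infty\Big[1-\frac{xb}{a+xb}\Big(\frac{\Lambda_0+\xi}{\Lambda_1+\xi}\Big)^2\Big]\frac{\mu_0}{\Lambda_0+\xi}\,d\xi. \tag{9}
$$

The conference constraint gives
$$
h(S_1|T,W)\ge h(S_1|T)-C_{12}=\tfrac12\log(2\pi e/\Lambda_0).
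$$
By the EPI, $I(S_1;A_1|T,W)\ge\frac12\log(1+\xi/\Lambda_0)$ for every $\xi$. By I-MMSE, this says that $\mu_0/(\Lambda_0+\xi)$ has a nonnegative integral over every initial interval. The bracket in (9) is positive and nonincreasing. Integration by parts now shows that the right side of (9) is nonnegative. ∎

The next lemma bounds the extent to which the two inputs can be proportional.

**Lemma 2.** *If $\delta\ge0$, then*
$$
\|X_1-kX_2\|^2\ge u+\delta^2Q_2+\frac2L\big[\delta Vy_3+K(1+u)y_1\big].
$$

*Proof:* Let $\Delta=X_1-kX_2=X-KX_2$. For $0\le\theta\le1$ define
$$
\eta=\frac{K(1+u)}{LM},\qquad L_\theta=\frac L{1+\theta u},\qquad M_\theta=1+\theta(M-1),\qquad \tau_\theta=\tau\,\frac{1-\theta}{1+\theta u}.
$$
These satisfy
$$
1-\eta=\frac{\delta V}{LM}\ge0,\qquad \frac{d\tau_\theta}{d\theta}=-\eta L_\theta^2,\qquad M_\theta\eta L_\theta=K-\tau_\theta\delta Q_2. \tag{10}
$$
For the last identity, multiply by $1+\theta u$. Both sides become affine in $\theta$, and they agree at $0$ and $1$.

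With fresh independent standard Gaussian noises $Z_4,Z_5$, let
$$
Y_\theta=\sqrt\theta X+Z_4,\qquad G_\theta=\sqrt{\tau_\theta}X_2+Z_5,\qquad m(\cdot)=\operatorname{mmse}(\cdot\,|W,Y_\theta,G_\theta).
$$
Since $m$ is a quadratic form,
$$
(1-\eta)\big[m(X)-\eta L_\theta^2m(X_2)\big]+\eta\,m(X-L_\theta X_2)=m(X-\eta L_\theta X_2). \tag{11}
$$
Since $X_2$ is a function of $(T,W)$,
$$
m(X-L_\theta X_2)\ge\operatorname{mmse}(X|T,W,Y_\theta). \tag{12}
$$
By (10),
$$
M_\theta(X-\eta L_\theta X_2)=\Delta+\theta(M-1)X+\tau_\theta\delta Q_2X_2 .
$$
Estimate this vector by $\sqrt\theta(M-1)Y_\theta+\sqrt{\tau_\theta}\,\delta Q_2G_\theta$. This gives
$$
M_\theta^2\,m(X-\eta L_\theta X_2)\le\|\Delta\|^2+\theta(M-1)^2+\tau_\theta\delta^2Q_2^2. \tag{13}
$$

Now apply I-MMSE in each of the two SNR parameters. The MMSEs are bounded, and they are monotone and continuous in each parameter, hence jointly continuous. The chain rule and (10) give
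$$
\frac d{d\theta}I(X_1,X_2;Y_\theta,G_\theta|W)=\tfrac12\big[m(X)-\eta L_\theta^2m(X_2)\big].
$$
This mutual information equals $I(X_2;G|W)$ at $\theta=0$ and $I(X;Y|W)$ at $\theta=1$. The right side of (12) integrates to $2r_1$, and $\int_0^1M_\theta^{-2}d\theta=1/M$. Integrating (11) therefore yields
$$
2(1-\eta)y_3+2\eta y_1\le\frac{\|\Delta\|^2}{M}+c, \tag{14}
$$
where the constant $c$ does not depend on the joint law of the inputs.

To evaluate $c$, repeat the calculation with $W$ constant, with $X_2$ IID $\mathcal N(0,Q_2)$, and with $X-LX_2$ IID $\mathcal N(0,u)$ and independent of $X_2$. Let $X_2$ play the role of $T$.

Then (12) is an equality, because the coefficient of $X_2$ in $\mathsf E[X|X_2,Y_\theta]$ is $L_\theta$. So is (13): since $\langle\Delta,X\rangle=M-1$ and $\langle\Delta,X_2\rangle=\delta Q_2$, the estimation error is independent of $(Y_\theta,G_\theta)$. In this case $y_1=y_3=0$ and $\|\Delta\|^2=u+\delta^2Q_2$. Hence $c=-(u+\delta^2Q_2)/M$. Multiplying (14) by $M$ proves the lemma. ∎

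**Lemma 3.** *If $\tau\ge1$, then*
$$
y_3\ge y_0-\frac{KL\Lambda_0-F}{F}\,y_2 .
$$

*Proof:* Let $r=I(T;G|S_1)$. Apply Courtade's inequality to $S_1\to T\to G$ given $W$. Since $I(T;G|W)=I(S_1;G|W)+r$, it rearranges to
$$
e^{2I(S_1;W|T)}\ge\rho^2e^{-2r}+(1-\rho^2)e^{2I(S_1;W,G)}.
$$
Thus $e^{2I(S_1;W,G)}\le\Lambda_0-te^{-2r}$.

Given $S_1$, the vector $Y-X_1$ is distributed as $G$ plus independent Gaussian noise of variance $1-1/\tau$. The EPI therefore gives $e^{2r}\le1+\tau(e^{2r_2}-1)$. Also $I(S_1;W,Y)\ge\frac12\log(1/D_1)$. Consequently,
$$
\begin{aligned}
I(X;Y|W)-I(X_2;G|W)&=I(S_1;W,Y)+r_2-I(S_1;W,G)-r\\
&\ge-\tfrac12\log D_1-\tfrac12\log\big(\Lambda_0\tau-(\Lambda_0\tau-p)e^{-2r_2}\big).
\end{aligned}
$$
The right side is convex in $r_2$, because $\Lambda_0\tau>p$. At $e^{2r_2}=1+s$, the argument of the last logarithm is $F/M$ and the slope is $-(KL\Lambda_0-F)/F$. The tangent at that point gives the lemma. ∎

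We now conclude the proof of Theorem 1. We have
$$
\tfrac12\log(1+\|X\|^2)\ge I(X;Y)=I(S_1;Y)+r_2\ge\tfrac12\log(pV)+y_0+y_2,
$$
so $\|X\|^2\ge pV(1+2y_0+2y_2)-1$. Insert this bound and Lemmas 2 and 3 into (7):
$$
K(P_1+kP_2)\ge u+\delta^2Q_2+k(pV-1)+2V\Big(kp+\frac\delta L\Big)y_0+\frac{2K(1+u)}Ly_1+2\Theta y_2, \tag{15}
$$
where
$$
\Theta=\frac{1+s}{pL}\big[pkLF+\delta F-\delta KL\Lambda_0\big].
$$
Substitute the last identity of (6) into $\delta F$, and use $K\kappa-kL=\delta$. The bracket becomes $pK\kappa x^*$. Since $(1+u)\lambda(x)=x\kappa(1+s)$, we get $\Theta=K(1+u)\lambda(x^*)/L$. The last two terms of (15) are thus a positive multiple of $y_1+\lambda(x^*)y_2$. By (6), the constant term $u+\delta^2Q_2+k(pV-1)$ is $K$ times the right side of (3).

Take a sequence of codes achieving $d_1<\bar d_1$ and $d_2\le\bar d_2$. Then $\liminf y_0>0$. We apply Lemma 1 twice.

- At $x=x_1$ we have $(\ell_1,\ell_2)=(F,0)$ and $q=F^2\bar d_1$. Take $\phi(Y)=F\hat S_1$.
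- At $x=x_2$ we have $\ell_1=0$ and $q=\ell_2^2\bar d_2/\rho^2$. Take $\phi(Y)=\ell_2\hat S_2/\rho$.

In both cases $y_1+\lambda(x)y_2\ge-o(1)$. Since $\lambda$ is linear, the same holds at $x^*\in[x_1,x_2]$. Now (15) gives (3). If $\Xi=0$, then $x^*=x_1$ and only the first application is needed. ∎

## IV. Proof of Theorem 2

For $p=1$, use $X_1=aS_1$, $X_2=bS_2/\rho$ and linear estimation. Assume now that $p>1$.

The achievable set is closed. We may therefore assume that (4) holds strictly and that the link capacity exceeds $\frac12\log\frac{p+t}{1+t}$. To arrange this, replace $p$ by a slightly smaller $p'$, multiply $a$ and $b$ by $\sqrt{p'/p}$, and then shrink all four gains by a factor close enough to one.

### A. Coding scheme

Fix a small $\epsilon>0$. Choose a quantizer for $S_1$ of some block length $m$, rate at most $\frac12\log p+\epsilon$, and distortion at most $1/p$. Let $J$ be its index and $U=\mathsf E[S_1|J]$ its output. With $T=S_2/\rho$, the maximum-entropy bound gives
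$$
\frac1mH(J|T)\le\frac12\log p+\epsilon-\frac12\log\frac{1+1/t}{1/p+1/t}=\frac12\log\frac{p+t}{1+t}+\epsilon .
$$
Apply the quantizer to $n/m$ sub-blocks, with $m$ fixed and $n\to\infty$. By Slepian–Wolf coding [17], the link conveys all the indices to Encoder 2 with vanishing error probability.

Assign to each index sequence an independent codeword $R$, uniform on the sphere of radius $\sqrt n$. The encoders send
$$
X_1=a(S_1-U)+c_1R,\qquad X_2=b(T-U)+c_2R,
$$
where Encoder 2 uses its decoded indices. Both residuals have zero mean given the true indices. For every codebook, the powers are therefore at most $Q_\nu+c_\nu^2+o(1)$.

### B. Expected distortion

When the conference succeeds, the receiver observes $(c_1+c_2)R$ plus the vector
$$
Y'=a(S_1-U)+b(T-U)+Z.
$$
This vector is independent of the codebook. With probability tending to one, its empirical power is at most $V+\epsilon$. Under such noise, nearest-neighbor decoding of a spherical random code succeeds at all rates below $\frac12\log\big(1+(c_1+c_2)^2/(V+\epsilon)\big)$ [18]. By (4), some sequence of codebooks therefore lets the receiver recover $U$ and $Y'$.

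The per-coordinate average covariance of $(S_1-U,T-U)$ is at most $\begin{pmatrix}p+t&-t\\-t&t\end{pmatrix}^{-1}$. Linear estimation from $Y'$ leaves an error covariance at most
$$
\begin{pmatrix}\Lambda_1&-\gamma\\-\gamma&\Lambda_2\end{pmatrix}^{-1},
$$
whose diagonal is $(\bar d_1,\bar d_2/\rho^2)$. Error events contribute $o(1)$ to the powers and distortions, because $U$ and $R$ have bounded normalized norms and the source and noise have finite fourth moments. ∎

## V. Proof of Theorem 3

The bound $\frac1nI(X_1,X_2;Y)\le\frac12\log\Gamma$ gives $d_1^*\ge1/\Gamma$. If $p\ge\Gamma$, use only the capacity $C^*$ and apply Theorem 2 with $a=b=0$.

Now let $p<\Gamma$. Let $(a,b,c_1,c_2)$ attain the maximum in (5), and let $F$ be its value. Small positive gains are admissible, so $F>p$. Since $V-1\le(\sqrt{Q_1}+\sqrt{Q_2})^2$, the constraints (4) also give
$$
(1+s)F=pV\le V+(c_1+c_2)^2\le\Gamma. \tag{16}
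$$
We will find a weight $k$ for which Theorem 1 applies.

### A. Choice of the weight

Define
$$
\alpha(\beta)=\sqrt{(F-p)(1+\beta^2/t)}-\beta,\qquad v(\beta)=\frac Fp\Big(1+\frac{\beta^2}t\Big).
$$
Thus $a=\alpha(b)$ and $V=v(b)$. Let $\mathcal P$ be the set of pairs $(\pi_1,\pi_2)$ for which some $a',\beta,c_1',c_2'\ge0$ satisfy
$$
a'\ge\alpha(\beta),\quad c_1'+c_2'\ge\sqrt{(p-1)v(\beta)},\quad
\pi_1\ge\frac{a'^2}p+c_1'^2,\quad \pi_2\ge\frac{\Lambda_0\beta^2}{pt}+c_2'^2. \tag{17}
$$
The functions $\alpha$ and $\sqrt v$ are convex, so $\mathcal P$ is convex.

The point $(P_1,P_2)$ lies in $\mathcal P$ but not in its interior. Otherwise (17) would hold with $\pi_1<P_1$ and $\pi_2=P_2$. By decreasing $a'$, and then $\beta$ if necessary, we could arrange $a'=\alpha(\beta)$. Slightly increasing $a'$ and $c_1'$ would then give an admissible tuple of value larger than $F$.

The set $\mathcal P$ is closed under increasing either coordinate, and it contains points with $\pi_2=0<P_2$. It therefore has a supporting line at $(P_1,P_2)$ with normal $(1,k)$, for some $k\ge0$. For fixed $\beta$, the minimum of $\pi_1+k\pi_2$ under (17) is
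$$
\psi(\beta)=\frac{(\alpha(\beta)^+)^2}p+\frac{k\Lambda_0\beta^2}{pt}+\frac kK(p-1)v(\beta).
$$
It follows that $b$ minimizes $\psi$, that $\psi(b)=P_1+kP_2$, and that
$$
c_1=kc_2,\qquad P_1=Q_1+c_1^2,\qquad K^2c_2^2\ge(p-1)V. \tag{18}
$$
If $k>0$, then $\psi$ is strictly convex. In that case the maximizer is unique and all of (4) is tight.

Since $\psi'(0)<0$, we have $b>0$ and $\psi'(b)=0$. Also $a>0$. For $k>0$ this holds because $\psi'>0$ wherever $\alpha\le0$, and for $k=0$ it holds because $a^2/p=P_1$. Using $\alpha'(b)=-x_1$ and (6), we find
$$
\frac{ptK}{2b}\psi'(b)=k\big[K\Lambda_0+(p-1)F\big]-K\kappa\Lambda_0x_1=\Xi. \tag{19}
$$
Thus $\Xi=0$. By (19), $ab\le t$, with strict inequality exactly when $k>0$.

If $k>0$, the definition of $\Xi$ gives
$$
\delta\Lambda_0+pk=pk\omega,\qquad \omega=\frac{k+F}{k+x_1}>1, \tag{20}
$$
so $k<\kappa$. This inequality also holds when $k=0$.

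Finally, put $w=1+a/b$ and $z=1-x_1\in(0,1]$. Then
$$
F=p+tzw,\qquad ws=z(1+s),\qquad L\Lambda_0=p+tw,\qquad \delta\Lambda_0+pk=t(w-K). \tag{21}
$$

### B. Verification of the hypotheses

We show that each of (a)–(c) implies $k>0$ and strict inequality in (2).

*Case (a).* By (18) and $Q_1<V$,
$$
P_1<\Big(k^2+\frac{K^2}{p-1}\Big)c_2^2\le\Big(k^2+\frac{K^2}{p-1}\Big)P_2 .
$$
Hence $k>t/p^2$. By (21), the equation $\Xi=0$ reads
$$
tw\big[K-z(1+pk)\big]=tK(K-z)+pk(k+p).
$$
The right side is at least $p^2k\ge t$. Since $\Lambda_0\le p(1+pk)$, we obtain $\Lambda_0z\le p(K-1/w)$. Therefore
$$
\Lambda_0F=p\Lambda_0+tw\Lambda_0z\le p(p+Ktw)<pK(p+tw)=pKL\Lambda_0 .
$$
So $V=(1+s)F/p<KL(1+s)\le KL(1+Q_2)$.

*Case (b).* We have $Kab\le Lab=ab+tu\le tV$. By (18),
$$
\frac{(p-1)ab}{pt}\le Kc_2^2=c_2^2+c_1c_2.
$$
Also $(ab/p)^2=Q_1Q_2t/\Lambda_0\le\rho^2Q_1Q_2$. Hence, by Cauchy–Schwarz,
$$
\begin{aligned}
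Q_2+\frac{ab}p+\frac{ab}t&=Q_2+\frac{ab}{p\rho^2}+\frac{(p-1)ab}{pt}\\
&\le P_2+\frac{\sqrt{Q_1Q_2}+c_1c_2}\rho\le P_2+\frac{\sqrt{P_1P_2}}\rho\le1 .
\end{aligned}
$$
In particular $ab<t$, so $k>0$. By (6),
$$
L(1+Q_2)-V=\kappa\Big(1-Q_2-\frac{ab}p-\frac{ab}t\Big)\ge0.
$$
As $K>1$, (2) is strict.

*Case (c).* By (16) and (21), $z=(F-p)/(tw)<1/(F+1)$. Thus $x_1>0$ and $k>0$. Moreover $(k+F)z\le k+1-z$, which says $\omega z\le1$. By (20) and (21),
$$
V-KLQ_2=1-ks+\frac{(a-kb)(a+b)}p=1-ks+k\omega z(1+s)\le K<KL .
$$

In each case $ab<t$, $k<\kappa$ and $x^*=x_1<x_2$, so Theorem 1 applies with $\Xi=0$. If some $d_1<1/F$ were achievable, then (3) would give $P_1+kP_2>\psi(b)=P_1+kP_2$, a contradiction. Together with Theorem 2, this proves (5). ∎

## VI. Proof of Theorem 4

Since $p>1$ and $k>0$, the maximizer has $c_1,c_2>0$. The function
$$
\sqrt{P_1-Q_1}+\sqrt{P_2-Q_2}-\sqrt{(p-1)V}
$$
is smooth near the maximizer and strictly decreasing in $a$. Its zero therefore defines $a$, and with it $c_1$, $c_2$ and $k=c_1/c_2$, as continuous functions of $b$ near $b^\circ$.

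By Section V, the inequalities $ab<t$, $k<\kappa$, $x^*<x_2$ and (2) are strict at $b^\circ$. They persist nearby.

It remains to check that $x^*\ge x_1$ for $b>b^\circ$. Form $\psi$ with the values $F$ and $k$ that belong to $b$. Then $\psi(b)=P_1+kP_2$. Since $F\le1/d_1^*$, the maximizing tuple also satisfies (17) with this $F$ and with $(\pi_1,\pi_2)=(P_1,P_2)$. Hence $\psi(b^\circ)\le\psi(b)$. Convexity gives $\psi'(b)\ge0$, and (19) gives $\Xi\ge0$.

Theorem 1 now excludes every pair with $d_1<\bar d_1$ and $d_2\le\bar d_2$, while Theorem 2 achieves $(\bar d_1,\bar d_2)$. Uniqueness of the maximizer in (5) gives $\bar d_1>d_1^*$ for $b>b^\circ$. ∎

## VII. Proofs of the Corollaries

*Corollary 1.* Since $p-1=(e^{2C_{12}}-1)(1+t)$, the assumption on $C_{12}$ says that $(p-1)^2\ge1+t$. This is equivalent to $k_0\le(p-2)/p$, that is, to $1+k_0\le(p-1)(1-k_0)$. Multiplying by $(1+k_0)/(p-1)$ gives
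$$
k_0^2+\frac{(1+k_0)^2}{p-1}\le1\le\frac{P_1}{P_2}.
$$
∎

*Corollary 2.* Sufficiency is part of Theorem 3. For $p$ slightly below $\Gamma$, condition (c) holds and the maximizer has $s>0$. Then (16) gives $d_1^*>1/\Gamma$. Monotonicity in $C_{12}$ extends this to all $p<\Gamma$. ∎

*Corollary 3.* Here $p>2$, and (5) holds for large $P$ by Corollary 1. Admissibility implies
$$
(p-1)Q_1\le\big(\sqrt{P-Q_1}+\sqrt P\big)^2,
$$
and hence $Q_1\le4P(p-1)/p^2$. Also $F\le\Lambda_1=p+t+pQ_1$. Conversely, for large $P$, the choice $b=0$ and $Q_1=4P(p-1)/p^2-1$ is admissible with $c_\nu^2=P-Q_\nu$. Therefore
$$
4P\,\frac{p-1}p\ \le\ \frac1{d_1^*}\ \le\ 4P\,\frac{p-1}p+p+t .
$$
The result follows from $p/(p-1)=(e^{2C_{12}}-\rho^2)/(e^{2C_{12}}-1)$. ∎
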